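\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Cyclic particles and DNNs for McKean--Vlasov SDEs]
{A short proof that rectified deep neural networks overcome the curse of
dimensionality for McKean--Vlasov stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Neufeld and Nguyen:
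expectations associated with McKean--Vlasov SDEs can be approximated by ReLU
networks whose size is polynomial in the dimension $d$ and in the inverse
accuracy $1/\epsilon$. The network is one realization of an Euler scheme with
$n$ particles and $n$ steps, in which particle $i$ interacts at step $k$ only
with particle $i+k$ modulo $n$. The proof also lowers the exponents of $d$
and $1/\epsilon$.
\end{abstract}

\maketitle

\section{Introduction}

McKean--Vlasov stochastic differential equations (SDEs), which go back to
McKean \cite{McK}, describe a particle whose motion is influenced by its own
law. They arise as limits of large systems of weakly interacting diffusions,
see \cite{Szn}. An approximation method for such equations is said to overcome
the curse of dimensionality if its complexity is bounded by a polynomial in the
dimension $d$ and the inverse accuracy $1/\epsilon$.

Hutzenthaler, Kruse, and Nguyen \cite{HKN} established this property for
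multilevel Picard (MLP) approximations; see \cite{NNS1,NNS2} for extensions to
nonconstant diffusion and to jumps. Neufeld and Nguyen \cite{NN} established it
for rectified deep neural networks (DNNs). Their proof, which is the only one we
know of, combines the MLP error analysis of \cite{HKN}, a perturbation lemma
comparing two McKean--Vlasov SDEs, and an induction which represents the
full-history MLP recursion by DNNs. It ends by balancing the superexponential
growth of these DNNs against the superexponential decay of the error.

The proof given here needs none of these four steps. It consists of one explicit
recursion, one error estimate, and a count of layers. It takes only textbook
facts for granted, such as Banach's fixed point theorem and Gr\"onwall's
inequality.

\subsection{Notations}
We write $\N=\{1,2,\ldots\}$ and $\Z_n=\Z/n\Z$. The Euclidean norm is denoted by
$\norm{\cdot}$, and $\norm{\xi}_p=(\E[\norm{\xi}^p])^{1/p}$ for a random vector
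$\xi$. Brownian motions are standard and have continuous paths. A process is
called \emph{$W$-adapted} if it is adapted to the filtration
$(\sigma(W(s)\colon s\in[0,t]))_{t\in[0,T]}$. We write $A\lesssim B$ if
$A\le CB$ for a constant $C$ which depends only on the numbers $T$, $c$, $r$
introduced below. In particular, such constants never depend on $d$.

\subsection{A mathematical framework for DNNs}
We use the same networks and the same parameter count as \cite{NN}.

\begin{setting}[DNNs]\label{s:dnn}
Let $\bfA$ be the map which applies $z\mapsto\max\{z,0\}$ to each coordinate of
a vector. A DNN with $H\in\N$ hidden layers and layer dimensions
$k_0,\ldots,k_{H+1}\in\N$ is a tuple $\Phi=(L_1,\ldots,L_{H+1})$ of affine maps
$L_j\colon\R^{k_{j-1}}\to\R^{k_j}$. Its realization and its number of parameters
are
\[
\calR(\Phi)=L_{H+1}\circ\bfA\circ L_H\circ\cdots\circ\bfA\circ L_1,
\qquad
\calP(\Phi)=\sum_{j=1}^{H+1}k_j(k_{j-1}+1).
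\]
\end{setting}

The hidden layers are those of dimensions $k_1,\ldots,k_H$. Note that $\calP$
counts all weights and biases, including those which vanish.

\subsection{Main result}
The following statement is \cite[Theorem~1.2]{NN}.

\begin{theorem}\label{t:main}
Let $T\in(0,\infty)$, $c\in[1,\infty)$, $r\in\N$. For $d\in\N$ and
$\varepsilon\in[0,1)$ let $\mu_{d,\varepsilon}\colon\R^d\times\R^d\to\R^d$ and
$f_{d,\varepsilon}\colon\R^d\to\R$ be continuous. Suppose for all $d\in\N$ and
$\varepsilon\in(0,1)$ that $\mu_{d,\varepsilon}$ and $f_{d,\varepsilon}$ are
realizations of DNNs with at most $d^c\varepsilon^{-c}$ parameters each, and
that for all $x,y,x',y'\in\R^d$
\begin{align}
\norm{\mu_{d,\varepsilon}(x,y)-\mu_{d,\varepsilon}(x',y')}
 &\le \tfrac c2\norm{x-x'}+\tfrac c2\norm{y-y'},\label{e:lipmu}\\
|f_{d,\varepsilon}(x)-f_{d,\varepsilon}(x')|
 &\le c\norm{x-x'},\label{e:lipf}\\
\norm{\mu_{d,\varepsilon}(x,y)-\mu_{d,0}(x,y)}
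 &\le cd^c\varepsilon\bigl(1+\tfrac12\norm{x}^r+\tfrac12\norm{y}^r\bigr),
 \label{e:appmu}\\
|f_{d,\varepsilon}(x)-f_{d,0}(x)|
 &\le\varepsilon(1+\norm{x}^r),\label{e:appf}\\
|f_{d,\varepsilon}(0)|+\norm{\mu_{d,\varepsilon}(0,0)}
 &\le cd^c.\label{e:zero}
\end{align}
Then the following assertions are true.
\begin{enumerate}[(i)]
\item There is a probability space carrying a $d$-dimensional Brownian motion
$W^d$ for each $d\in\N$ and, for each $d\in\N$ and $x\in\R^d$, a $W^d$-adapted
process $X^{d,x}$ with continuous paths such that
$\E[\sup_{t\in[0,T]}\norm{X^{d,x}(t)}^m]<\infty$ for all $m\in[1,\infty)$ and
\[
X^{d,x}(t)=x+\int_0^t\E\bigl[\mu_{d,0}(y,X^{d,x}(s))\bigr]
\big|_{y=X^{d,x}(s)}\,ds+W^d(t),\qquad t\in[0,T].
\]
\item There is $\eta\in(0,\infty)$ such that for every $d\in\N$ and
$\epsilon\in(0,1)$ some DNN $\Psi_{d,\epsilon}$ satisfies
$\calP(\Psi_{d,\epsilon})\le\eta d^\eta\epsilon^{-\eta}$ and
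\[
\left(\int_{[0,1]^d}\bigl|(\calR(\Psi_{d,\epsilon}))(x)
-\E[f_{d,0}(X^{d,x}(T))]\bigr|^2\,dx\right)^{1/2}<\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[(5)]{NN} the right-hand side of \eqref{e:lipmu} appears, in our
notation, as $\frac c2\norm{x-y}+\frac c2\norm{x'-y'}$. This is a misprint. It
would force $x\mapsto\mu_{d,\varepsilon}(x,x)$ to be constant, and the condition
used in that paper is the Lipschitz condition \eqref{e:lipmu}, see
\cite[(18) and (20)]{NN}.
\end{remark}

Our proof yields the power $\epsilon^{-(3c+6)}$, whereas
\cite[Theorem~4.1]{NN} has $\epsilon^{-(3c+8+\delta)}$ with $\delta\in(0,1)$.
The power of $d$ is smaller as well, see Remark~\ref{r:compare}.

\subsection{Outline of the proof and organization of the paper}
Let $\tilde\mu=\mu_{d,\varepsilon}$ and $\tilde f=f_{d,\varepsilon}$. Given
$n\in\N$, put $h=T/n$ and take independent $d$-dimensional Brownian motions
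$W^i$, $i\in\Z_n$. For $i\in\Z_n$ and $k=0,\ldots,n-1$ define
\begin{equation}\label{e:scheme}
\begin{gathered}
Y^i_0=x,\qquad
Y^i_{k+1}=Y^i_k+h\,\tilde\mu\bigl(Y^i_k,Y^{i+k}_k\bigr)+W^i((k+1)h)-W^i(kh),\\
U_n(x)=\frac1n\sum_{i\in\Z_n}\tilde f(Y^i_n).
\end{gathered}
\end{equation}
We call this the \emph{cyclic scheme}. It does not approximate the mean-field
drift at any single step. Instead, each particle meets a new partner at every
step, so that the Euler sum over time is also a Monte Carlo sum over partners.
When the particles are replaced by independent exact solutions, the sampling
errors of different steps are orthogonal. This gives the rate $n^{-1/2}$ in every
dimension. A particle meets itself only at step $0$, which causes no sampling
error because the initial value is deterministic. Once the Brownian paths are
fixed, \eqref{e:scheme} is a DNN in $x$ with depth and width of order $n$.

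Several of these ideas are borrowed. Fixing a good realization of a Monte Carlo
scheme in order to obtain a DNN is the method of Grohs, Hornung, Jentzen, and von
Wurstemberger \cite{GHJW}. It was applied to Euler schemes for classical SDEs by
Jentzen, Salimova, and Welti \cite{JSW}. Comparing particles with independent
exact solutions driven by the same noise is the classical coupling of
\cite{Szn}. Letting interaction errors average out over time is the principle of
the random batch method of Jin, Li, and Liu \cite{JLL}. Closest to
\eqref{e:scheme} are the schemes of Das and Nagaraj \cite{DN} and of Tankala,
Nagaraj, and Raj \cite{TNR}, in which each step uses a fresh partner common to
all particles. The cyclic scheme is a variant of these methods. Our contribution
is to show that it reduces Theorem~\ref{t:main} to the direct estimate in
Lemma~\ref{l:error}.

In Section~\ref{sec:error} we construct the solution and estimate the error of
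\eqref{e:scheme}. In Section~\ref{sec:dnn} we write \eqref{e:scheme} as a DNN.
Section~\ref{sec:main} combines the two results.

\section{Error lemma}\label{sec:error}

We work in a fixed dimension and collect all polynomially growing quantities in
one number $b$.

\begin{setting}\label{s:fixed}
Let $T\in(0,\infty)$, $c\in[1,\infty)$, $d,r\in\N$, $b\in[\sqrt d,\infty)$, and
$\varepsilon\in(0,1)$. Let $\mu,\tilde\mu\colon\R^d\times\R^d\to\R^d$ both
satisfy the Lipschitz condition \eqref{e:lipmu}, and let
$f,\tilde f\colon\R^d\to\R$ both satisfy \eqref{e:lipf}. Suppose that
$\norm{\mu(0,0)}\le b$ and that for all $x,y\in\R^d$
\begin{equation}\label{e:app}
\norm{(\tilde\mu-\mu)(x,y)}\le b\varepsilon(1+\norm{x}^r+\norm{y}^r),
\qquad
|(\tilde f-f)(x)|\le b\varepsilon(1+\norm{x}^r).
\end{equation}
Let $W$ be a $d$-dimensional Brownian motion on a probability space
$(\Omega,\mathcal F,\P)$. For an integrable $\R^d$-valued random variable $\xi$
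on any probability space write $M(\xi)=\E[\mu(y,\xi)]|_{y=\xi}$.
\end{setting}

The Lipschitz condition on $\mu$ gives the first of the following bounds at
every sample point, and the second follows by taking $L^2$-norms:
\begin{equation}\label{e:M}
\norm{M(\xi)-M(\zeta)}\le\tfrac c2\bigl(\norm{\xi-\zeta}+\E\norm{\xi-\zeta}\bigr),
\qquad
\norm{M(\xi)-M(\zeta)}_2\le c\norm{\xi-\zeta}_2.
\end{equation}

The next lemma is classical. For completeness we prove it by the usual
contraction argument in an exponentially weighted (Bielecki) norm.

\begin{lemma}[Existence and moments]\label{l:exist}
Assume Setting~\ref{s:fixed}. For every $x\in\R^d$ there is a $W$-adapted process
$X^x$ with continuous paths, unique up to indistinguishability, such that
$\sup_{t\in[0,T]}\norm{X^x(t)}$ has finite moments of all orders and
\begin{equation}\label{e:sde}
X^x(t)=x+\int_0^tM(X^x(s))\,ds+W(t),\qquad t\in[0,T].
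\end{equation}
The function $u(x)=\E[f(X^x(T))]$ is continuous. For $x\in[0,1]^d$ and
$s,t\in[0,T]$ we have
\begin{equation}\label{e:mom}
\norm{X^x(t)}_{2r}\lesssim b,\qquad
\norm{M(X^x(t))}_2\lesssim b,\qquad
\norm{X^x(t)-X^x(s)}_2\lesssim b\sqrt{|t-s|}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:exist}]
Put $S=(1+T)b+\sup_t\norm{W(t)}$ and $R=S+\E[S]$. Then $R\ge1$ and
$\E[R]\le2R$. Let $W_1,\ldots,W_d$ be the coordinates of $W$. Since
$\sup_t\norm{W(t)}^2\le\sum_j\sup_t|W_j(t)|^2$, the triangle inequality in
$L^{p/2}$ and Doob's inequality give for $p\ge2$ that
\[
\bigl\|\sup\nolimits_t\norm{W(t)}\bigr\|_p
\le\sqrt d\,\bigl\|\sup\nolimits_t|W_1(t)|\bigr\|_p<\infty.
\]
Hence $R$ has moments of all orders, and $\norm{R}_{2r}\lesssim b$.

The $W$-adapted $\R^d$-valued processes $Z$ with continuous paths and
\[
\norm{Z}_*=\sup_{t\in[0,T],\,\omega\in\Omega}
\frac{\norm{Z(t,\omega)}}{e^{3ct}R(\omega)}<\infty
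\]
form a Banach space. For such $Z$ let
$(\Gamma_xZ)(t)=x+\int_0^tM(Z(s))\,ds+W(t)$. By dominated convergence the map
$(s,y)\mapsto\E[\mu(y,Z(s))]$ is continuous, so $\Gamma_xZ$ is $W$-adapted and
has continuous paths. By \eqref{e:M} and $\E[R]\le2R$ we have
$\norm{M(Z(s))-M(Z'(s))}\le\frac{3c}2e^{3cs}R\,\norm{Z-Z'}_*$. Integrating in
$s$ yields
\begin{equation}\label{e:contr}
\norm{\Gamma_xZ-\Gamma_{x'}Z'}_*\le\norm{x-x'}+\tfrac12\norm{Z-Z'}_*.
\end{equation}
Moreover, $(\Gamma_x0)(t)=x+t\mu(0,0)+W(t)$. Thus $\norm{\Gamma_x0}_*$ is finite,
and it is at most $1$ if $x\in[0,1]^d$, since then $\norm{x}\le b$. So $\Gamma_x$
is a contraction of the Banach space, and its fixed point $X^x$ solves
\eqref{e:sde} and satisfies $\norm{X^x}_*\le2\norm{\Gamma_x0}_*$. In particular,
$\sup_t\norm{X^x(t)}$ has moments of all orders. Uniqueness follows from the
second bound in \eqref{e:M} and Gr\"onwall's inequality. By \eqref{e:contr} we
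have $\norm{X^x-X^{x'}}_*\le2\norm{x-x'}$, so $u$ is continuous.

For $x\in[0,1]^d$ we have shown $\norm{X^x(t)}\le2e^{3cT}R$, which gives the
first bound in \eqref{e:mom}. The second follows from \eqref{e:M} with $\zeta=0$.
The third follows from the second, from \eqref{e:sde}, and from
$\norm{W(t)-W(s)}_2=\sqrt{d|t-s|}$.
\end{proof}

From now on the cyclic scheme is defined on the product space
$(\Omega,\mathcal F,\P)^{\otimes\Z_n}$, with $W^i(t,\omega)=W(t,\omega_i)$.

\begin{lemma}[Error lemma]\label{l:error}
Assume Setting~\ref{s:fixed}, let $n\in\N$, and let $U_n$ be given by
\eqref{e:scheme}. Then for all $x\in[0,1]^d$
\[
\norm{U_n(x)-u(x)}_2\lesssim\rho,
\qquad\text{where }\rho=b^{r+1}\varepsilon+\frac b{\sqrt n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:error}]
Let $X^i(t,\omega)=X^x(t,\omega_i)$ for $i\in\Z_n$. These are independent copies
of $X^x$, and $X^i$ solves \eqref{e:sde} with $W^i$ in place of $W$. Write
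$X^i_k=X^i(kh)$ and $e_k=\max_i\norm{Y^i_k-X^i_k}_2$. Fix $i\in\Z_n$ and
$m\in\{0,\ldots,n\}$. When we subtract \eqref{e:sde} from \eqref{e:scheme}, the
noise cancels and we obtain
\[
Y^i_m-X^i_m=h\sum_{k=0}^{m-1}(\alpha_k+\beta_k+\gamma_k+\delta_k),
\]
where
\begin{align*}
\alpha_k&=\tilde\mu(Y^i_k,Y^{i+k}_k)-\tilde\mu(X^i_k,X^{i+k}_k),&
\beta_k&=(\tilde\mu-\mu)(X^i_k,X^{i+k}_k),\\
\gamma_k&=\mu(X^i_k,X^{i+k}_k)-M(X^i_k),&
\delta_k&=\frac1h\int_{kh}^{(k+1)h}\bigl(M(X^i_k)-M(X^i(s))\bigr)\,ds.
\end{align*}
The Lipschitz conditions, \eqref{e:app}, \eqref{e:M}, and \eqref{e:mom} give
\[
\norm{\alpha_k}_2\le ce_k,\qquad
\norm{\beta_k}_2\lesssim b^{r+1}\varepsilon,\qquad
\norm{\gamma_k}_2\lesssim b,\qquad
\norm{\delta_k}_2\lesssim b/\sqrt n.
\]

The key point is that the $\gamma_k$ are orthogonal in $L^2$. First,
$\gamma_0=\mu(x,x)-\mu(x,x)=0$. Next, let $1\le k\le n-1$ and
$\mathcal G_k=\sigma(X^i,X^{i+1},\ldots,X^{i+k-1})$, the $\sigma$-algebra
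generated by these entire paths. The variables $X^i_k$ and
$\gamma_0,\ldots,\gamma_{k-1}$ are $\mathcal G_k$-measurable. The indices
$i,i+1,\ldots,i+k$ are distinct modulo $n$, so $X^{i+k}_k$ is independent of
$\mathcal G_k$. It also has the same law as $X^i_k$. Therefore
$\E[\mu(X^i_k,X^{i+k}_k)\mid\mathcal G_k]=M(X^i_k)$, that is,
$\E[\gamma_k\mid\mathcal G_k]=0$. This proves the orthogonality, and hence
\[
\Bigl\|h\sum_{k=0}^{m-1}\gamma_k\Bigr\|_2
=h\Bigl(\sum_{k=0}^{m-1}\norm{\gamma_k}_2^2\Bigr)^{1/2}
\lesssim\frac b{\sqrt n}.
\]

We bound the other three sums by the triangle inequality and take the maximum
over $i$. This gives $e_m\le K\rho+ch\sum_{k=0}^{m-1}e_k$ for $0\le m\le n$, with
$K$ depending only on $T,c,r$. By induction,
$e_m\le K\rho(1+ch)^m\le Ke^{cT}\rho$. Finally,
\[
U_n(x)-u(x)=\frac1n\sum_i\bigl(\tilde f(Y^i_n)-\tilde f(X^i_n)\bigr)
+\frac1n\sum_i(\tilde f-f)(X^i_n)
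+\frac1n\sum_i\bigl(f(X^i_n)-u(x)\bigr).
\]
The $L^2$-norm of the first average is at most $ce_n\lesssim\rho$. That of the
second is $\lesssim b^{r+1}\varepsilon$ by \eqref{e:app} and \eqref{e:mom}. The
terms of the third are independent and centered, with variance at most
$\norm{f(X^x(T))-f(0)}_2^2\lesssim b^2$, so its $L^2$-norm is
$\lesssim b/\sqrt n$.
\end{proof}

\section{Deep neural networks}\label{sec:dnn}

\subsection{Basic DNN calculus}
We say that a function has \emph{type} $(H,w)$ if it is the realization of a DNN
with exactly $H$ hidden layers, each of dimension at most $w$. We need three
standard facts, cf.\ \cite[Section~3]{HJKN}.

\begin{lemma}\label{l:calc}
Let $g$ have type $(H,w)$ and let $g'$ have type $(H',w')$.
\begin{enumerate}[(i)]
\item If $g'\circ g$ is defined, then it has type $(H+H',\max\{w,w'\})$.
Composing $g$ with an affine map on either side preserves its type.
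\item If $H=H'$, then $(z,z')\mapsto(g(z),g'(z'))$ has type $(H,w+w')$.
\item For all $q,H\in\N$ the identity of $\R^q$ has type $(H,2q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:calc}]
For (i), merge the two adjacent affine maps into one. For (ii), use the affine
maps $(z,z')\mapsto(L_j(z),L'_j(z'))$. For (iii), take $L_1(z)=(z,-z)$,
$L_j=\mathrm{Id}_{\R^{2q}}$ for $2\le j\le H$, and $L_{H+1}(z,z')=z-z'$, and note
that $\bfA\circ\bfA=\bfA$ and $\bfA(z)-\bfA(-z)=z$.
\end{proof}

\subsection{DNN representation of the cyclic scheme}

\begin{setting}\label{s:net}
Assume Setting~\ref{s:fixed} and let $P\in[1,\infty)$. Suppose that each of
$\tilde\mu$ and $\tilde f$ is the realization of a DNN which consists of at most
$P$ affine maps and all of whose layer dimensions, including the input and output
dimensions, are at most $P$.
\end{setting}

\begin{lemma}\label{l:net}
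Assume Setting~\ref{s:net}. For all $n\in\N$ and $\omega\in\Omega^{\Z_n}$ the
function $\R^d\ni x\mapsto U_n(x,\omega)$ is the realization of a DNN with at
most $12n^3P^3$ parameters.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:net}]
Let the DNNs for $\tilde\mu$ and $\tilde f$ have $H$ and $H'$ hidden layers,
respectively. The input dimension of the first is $2d$, so $2d\le P$. For fixed
$\omega$, step $k$ of \eqref{e:scheme} is a map
\[
F_k\colon\R^{nd}\to\R^{nd},\qquad
F_k(y)=\bigl(y^i+h\tilde\mu(y^i,y^{i+k})+v^i_k\bigr)_{i\in\Z_n},
\]
with constant vectors $v^i_k\in\R^d$. To compute it, apply the linear map
$y\mapsto(y,(y^i,y^{i+k})_{i\in\Z_n})$, then the identity of $\R^{nd}$ side by
side with $n$ copies of $\tilde\mu$, and then an affine map. Since
$2nd+nP\le2nP$, Lemma~\ref{l:calc} shows that $F_k$ has type $(H,2nP)$. In the
same way $G(y)=\frac1n\sum_i\tilde f(y^i)$ has type $(H',nP)$. Hence
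\[
x\mapsto U_n(x,\omega)=(G\circ F_{n-1}\circ\cdots\circ F_0)(x,\ldots,x)
\]
has type $(nH+H',2nP)$. The corresponding DNN consists of $nH+H'+1\le2nP$ affine
maps, and each of them has at most $2nP(2nP+1)\le6n^2P^2$ parameters.
\end{proof}

\section{DNN approximations of the expectations}\label{sec:main}

We first obtain a quantitative result in a fixed dimension by selecting a good
realization. Theorem~\ref{t:main} then follows by choosing $\varepsilon$ and $n$.

\begin{theorem}\label{t:quant}
Assume Setting~\ref{s:net}, and let $u$ be as in Lemma~\ref{l:exist}. There is
$C\in[1,\infty)$, depending only on $T,c,r$, such that for every $n\in\N$ some
DNN $\Psi$ satisfies $\calP(\Psi)\le12n^3P^3$ and
\[
\left(\int_{[0,1]^d}|(\calR(\Psi))(x)-u(x)|^2\,dx\right)^{1/2}
\le C\Bigl(b^{r+1}\varepsilon+\frac b{\sqrt n}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:quant}]
The difference $U_n(x)-u(x)$ is a continuous function of $x$ and of finitely many
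Brownian increments, so it is jointly measurable in $(x,\omega)$. By Tonelli's
theorem and Lemma~\ref{l:error} there is $C\ge1$, depending only on $T,c,r$, with
\[
\E\left[\int_{[0,1]^d}|U_n(x)-u(x)|^2\,dx\right]
=\int_{[0,1]^d}\norm{U_n(x)-u(x)}_2^2\,dx\le C^2\rho^2.
\]
Hence the integral inside the expectation is at most $C^2\rho^2$ for some
$\omega$. Lemma~\ref{l:net}, applied with this $\omega$, provides $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take a probability space with a sequence of independent scalar Brownian motions,
and let $W^d$ consist of the first $d$ of them. Fix $d\in\N$ and put
$b=cd^c\ge\sqrt d$. By \eqref{e:appmu} and \eqref{e:appf} we have
$\mu_{d,\varepsilon}\to\mu_{d,0}$ and $f_{d,\varepsilon}\to f_{d,0}$ pointwise as
$\varepsilon\to0$. Thus \eqref{e:lipmu}, \eqref{e:lipf}, and \eqref{e:zero} also
hold for $\varepsilon=0$. Moreover, the number of affine maps of a DNN $\Phi$ and
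all its layer dimensions are at most $\calP(\Phi)$, because
$k_j(k_{j-1}+1)\ge\max\{1,k_{j-1},k_j\}$. So for every $\varepsilon\in(0,1)$
Setting~\ref{s:net} holds with
\[
(\mu,f,\tilde\mu,\tilde f)
=(\mu_{d,0},f_{d,0},\mu_{d,\varepsilon},f_{d,\varepsilon}),
\qquad W=W^d,\qquad P=d^c\varepsilon^{-c}.
\]
Lemma~\ref{l:exist} now proves (i).

To prove (ii), let $\epsilon\in(0,1)$ and apply Theorem~\ref{t:quant} with
\[
\varepsilon=\frac{\epsilon}{3Cb^{r+1}}\in(0,1),\qquad
n=\bigl\lceil(3Cb/\epsilon)^2\bigr\rceil\le2(3Cb/\epsilon)^2.
\]
The resulting DNN $\Psi_{d,\epsilon}$ has error at most
$\epsilon/3+\epsilon/3<\epsilon$, and
\begin{equation}\label{e:final}
\calP(\Psi_{d,\epsilon})\le12n^3d^{3c}\varepsilon^{-3c}
\le96(3C)^{3c+6}\,d^{3c}\,b^{3c(r+1)+6}\,\epsilon^{-(3c+6)}.
\end{equation}
Since $b=cd^c$, the right-hand side is at most $\eta d^\eta\epsilon^{-\eta}$ for
some $\eta$ depending only on $T,c,r$.
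\end{proof}

\begin{remark}\label{r:compare}
The argument also covers the hypotheses of the quantitative result
\cite[Theorem~4.1]{NN}. There the bound $d^c\varepsilon^{-c}$ is imposed only on
the numbers of layers and on the layer dimensions, which is all that
Setting~\ref{s:net} requires. In addition, \eqref{e:zero} is replaced by a
condition which implies $T\norm{\mu_{d,\varepsilon}(0,0)}\le cd^c$. We may
therefore take $b=\max\{1,1/T\}cd^c$, and \eqref{e:final} gives
\[
\calP(\Psi_{d,\epsilon})\lesssim d^{3c+3c^2(r+1)+6c}\,\epsilon^{-(3c+6)}.
\]
The bound in \cite{NN} is a constant multiple of
$d^{3c+3c^2(r+1)+(8+\delta)c(r+1)}\epsilon^{-(3c+8+\delta)}$, where
$\delta\in(0,1)$.
\end{remark}

\section{Conclusion}

Theorem~\ref{t:main} follows from a single-level Euler scheme in which one sum
performs both the integration in time and the sampling of the law. This removes
the MLP analysis and the perturbation lemma from the proof, and it improves the
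bound on the number of parameters. The MLP construction keeps two advantages on
matters which the theorem does not address. Its networks are shallower than ours.
As an algorithm it is also cheaper, with a cost of order almost $\epsilon^{-2}$
\cite{HKN}, whereas \eqref{e:scheme} evaluates the drift $n^2$ times, which is of
order $\epsilon^{-4}$. Like the proof in \cite{NN}, ours shows that good networks
exist and makes no claim about finding them by training.

\end{document}
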